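\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,enumerate}
\usepackage[colorlinks=true]{hyperref}

\def\R{\mathbb{R}}
\def\mP{\mathbb{P}}
\def\mE{\mathbb{E}}
\def\cG{\mathcal{G}}
\def\eps{\epsilon}
\def\dn{\downarrow}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\poly}{poly}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Pointwise Mixing of Markov Chains for\\ Strongly Rayleigh Distributions and Weighted Matroid Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The down-up walk on a $k$-homogeneous strongly Rayleigh distribution is known to come within $\eps$ of stationarity, in total variation, in $O(k\log(k/\eps))$ steps. We show that the same number of steps gives a much stronger guarantee. Once each element of the initial set has been resampled, $O(k\log(k/\eps))$ further steps make the probability of \emph{every} set correct up to a factor $1\pm\eps$, however small that probability is. Earlier techniques need order $k^2\log k$ steps for this. The result also holds for the weighted bases of any matroid. In addition, we prove a pointwise bound, tight in the worst case, for the Metropolis chain of Anari, Oveis Gharan and Rezaei. The main tool is a hypercontractive inequality for log-concave polynomials.
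\end{abstract}

\section{Introduction}
Let $\mu$ be a probability distribution on the $k$-element subsets of $[n]=\{1,\dots,n\}$, where $1\le k<n$. Write $\Omega$ for its support and
$$g_\mu(z)=\sum_{S\in\Omega}\mu(S)\prod_{i\in S}z_i$$
for its generating polynomial. The distribution is \emph{strongly Rayleigh} if $g_\mu(z)\ne0$ whenever all the $z_i$ have positive imaginary part \cite{BBL09}. It is a \emph{weighted matroid distribution} if $\Omega$ is the set of bases of a matroid and $\mu(S)\propto\prod_{i\in S}w_i$ for some positive weights $w_i$. Both kinds are \emph{log-concave}, meaning that $\log g_\mu$ is concave on the positive orthant \cite{AOV18,BH20}. For a distribution $\nu$ on $\Omega$ and a set $A\subseteq[n]$, put
$$\nu[A]:=\mP_{S\sim\nu}[A\subseteq S].$$

We study two reversible chains with stationary distribution $\mu$. We abbreviate $S\setminus\{i\}$ and $S\cup\{j\}$ to $S-i$ and $S+j$.
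\begin{enumerate}[i)]
\item The \emph{Metropolis chain}, with kernel $M$, picks $i\in S$ and $j\notin S$ uniformly. It moves to $S'=S-i+j$ with probability $\frac12\min\{1,\mu(S')/\mu(S)\}$, and otherwise does not move.
\item The \emph{down-up walk}, with kernel $P$, picks $i\in S$ uniformly and \emph{resamples} it. That is, it moves to $S-i+j$, where $j\notin S-i$ is drawn with probability proportional to $\mu(S-i+j)$.
\end{enumerate}
A step of $M$ costs one evaluation of $\mu$, and a step of $P$ costs at most $n$.

\begin{definition}[Pointwise Mixing Time]
A distribution $\nu$ on $\Omega$ is \emph{pointwise $\eps$-close} to $\mu$ if
$$(1-\eps)\mu(S)\le\nu(S)\le(1+\eps)\mu(S)\qquad\text{for all }S\in\Omega.$$
For a kernel $Q$, let $\tau^\infty_S(Q,\eps)$ be the least $t$ for which $Q^t(S,\cdot)$ is pointwise $\eps$-close to $\mu$. Let $\tau_S(Q,\eps)$ be the least $t$ for which $\norm{Q^t(S,\cdot)-\mu}_{\TV}\le\eps$.
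\end{definition}

The quantity $\tau^\infty$ is also called the uniform, or $L^\infty$, mixing time. Pointwise closeness implies closeness in total variation, in relative entropy and in every $L^p$.

Anari, Oveis Gharan and Rezaei \cite{AOR16} proved that $\tau_S(M,\eps)\le 2kn\log\frac1{\eps\mu(S)}$ for strongly Rayleigh $\mu$. Hermon and Salez \cite{HS23} reduced the dependence on the start to $\log\log\frac1{\mu(S)}$. For the down-up walk, the corresponding bounds were proved for all log-concave distributions in \cite{ALOV24,CGM21}. Then \cite{ALOVV21} obtained $\tau_S(P,\eps)=O(k\log(k/\eps))$ for every $S$, which is the right order for total variation.

Much less is known in stronger distances. As observed in \cite{AOR16}, the log-Sobolev constant, which is the usual tool, has no lower bound in terms of $k$ and $n$. The results above give $O(k\log\frac{k}{\eps\mu_{\min}})$ down-up steps for pointwise accuracy, where $\mu_{\min}=\min_{S\in\Omega}\mu(S)$. One can remove $\mu_{\min}$ by resampling every element at the beginning and at the end of the run, and combining a warm-start estimate as in \cite{ALOVV21} with the spectral gap. This gives $O(k^2\log k+k\log(1/\eps))$ steps, and we know of no better earlier bound that is independent of $\mu$.

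We show that pointwise mixing is fast unless the initial distribution greatly overweights the sets containing some fixed $A$. Call $\nu$ \emph{$K$-spread} if
$$\nu[A]\le K^{|A|}\mu[A]\qquad\text{for all }A\subseteq[n].$$
Such a $\nu$ can be very far from $\mu$, since its density may be as large as $K^k$. Our main result is as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\mu$ be a strongly Rayleigh or weighted matroid distribution on $k$-element sets, let $K\ge1$, and let $0<\eps\le1/2$. If $\nu$ is $K$-spread, then $\nu P^t$ is pointwise $\eps$-close to $\mu$ for every
$$t\ge C\,k\log(kK/\eps).$$
\end{theorem}

Resampling each element of an arbitrary set once produces a $k$-spread distribution. So the dependence on the start can be removed with $k$ extra updates.

\begin{corollary}\label{cor:sweep}
Let $\mu$ and $\eps$ be as in Theorem \ref{thm:main}. For every $S_0\in\Omega$, Algorithm \ref{alg:sample} makes $O(k\log(k/\eps))$ updates, and the law of its output is pointwise $\eps$-close to $\mu$.
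\end{corollary}

\begin{algorithm}
\begin{algorithmic}
\Require A set $S_0\in\Omega$ and an accuracy $\eps$.
\State Starting from $S_0$, resample each element of $S_0$ once, in any fixed order.
\State Run $\lceil Ck\log(k^2/\eps)\rceil$ steps of the down-up walk and return the current set.
\end{algorithmic}
\caption{Sampling with Pointwise Error}\label{alg:sample}
\end{algorithm}

Thus $O(nk\log(k/\eps))$ evaluations of $\mu$ suffice, as in the total variation result of \cite{ALOVV21}. Instead of the first line of the algorithm, one can also run the ordinary walk until each initial element has been dropped at least once.

Without this initial phase, the pointwise mixing time does depend on the start. Define
$$K_S:=\max_{\emptyset\ne A\subseteq S}\mu[A]^{-1/|A|},\qquad K_\mu:=\max_{S\in\Omega}K_S.$$
The point mass at $S$ is $K_S$-spread, and $\mu(S)^{-1/k}\le K_S\le\mu(S)^{-1}$. This parameter governs the mixing time for every $\mu$ and every start.

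\begin{corollary}\label{cor:start}
Let $\mu$ and $\eps$ be as in Theorem \ref{thm:main}, and let $S\in\Omega$. Then $\tau_S^\infty(P,\eps)=O(k\log(kK_S/\eps))$. The lazy walk satisfies
$$k\log_2(K_S/2)\ \le\ \tau^\infty_S\big(\tfrac{I+P}2,\eps\big)\ \le\ O(k\log(kK_S/\eps)).$$
\end{corollary}

For the Metropolis chain of \cite{AOR16} we need only log-concavity.

\begin{theorem}\label{thm:metropolis}
For every log-concave distribution $\mu$ on $k$-element sets, every $S\in\Omega$ and $0<\eps\le1/2$,
$$\tau_S^\infty(M,\eps)=O\big(k(n-k)\log(kK_\mu/\eps)\big).$$
\end{theorem}

Compared with the worst-start bound of \cite{AOR16}, this replaces $1/\mu_{\min}$ by $kK_\mu$. For a matroid with weights in $[1,W]$ we have $K_\mu\le nW$, whereas $\log(1/\mu_{\min})$ can be of order $k\log(nW)$. For constant $\eps$, the modified log-Sobolev inequalities of \cite{HS23,CGM21} and the comparison theorem of \cite{STY23} give the pointwise bound $O(kn\log\frac1p\log\log\frac1{\mu_{\min}})$, where $p$ is the least positive entry of $M$. For \emph{unweighted} matroids, the log-Sobolev inequalities of \cite{JS02,Erc26} give $O(kn(\log k+\log\log n))$, and Theorem \ref{thm:metropolis} does not improve on that case.

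Theorems \ref{thm:main} and \ref{thm:metropolis} are tight up to constant factors; see Section \ref{sec:tight}. We do not prove Theorem \ref{thm:main} for all log-concave distributions, because its proof also uses the correlation inequality in Lemma \ref{lem:insert}.

\subsection{Determinantal Point Processes and Random Spanning Trees}
The $k$-determinantal point process of a positive semidefinite matrix $L$ gives a $k$-set $S$ probability proportional to $\det(L_S)$. It is strongly Rayleigh \cite{BBL09}, and a set in its support can be found greedily \cite{AOR16}. So Algorithm \ref{alg:sample} samples it with pointwise error $\eps$ in time $n\poly(k)\log(1/\eps)$.

Now consider a connected graph with $m$ edges and positive edge weights $w_e$. Give each spanning tree probability proportional to the product of its weights. The nearly linear time samplers of \cite{ALOVV21,ALV22} come with total variation guarantees. The exact sampler of Schild \cite{Sch18} takes time $m^{1+o(1)}$ for polynomially bounded weights.

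\begin{corollary}
For arbitrary positive weights, a spanning tree can be sampled with pointwise error $\eps$ in time $O(m\log m\log(m/\eps))$, counting real arithmetic operations and uniform real random numbers at unit cost.
\end{corollary}

To see this, apply Corollary \ref{cor:sweep} to the dual of the graphic matroid, with weights $1/w_e$. An update adds a given edge to the tree and deletes an edge $e$ of the resulting cycle with probability proportional to $1/w_e$. Link-cut trees do this in amortized time $O(\log m)$ \cite{RTF18,ALOVV21}.

Pointwise error is what pure differential privacy requires. A pointwise $\eps$-close implementation of an $\eps_0$-private mechanism is $(\eps_0+\log\frac{1+\eps}{1-\eps})$-private. In particular, the exponential mechanism for minimum spanning trees, implemented in \cite{HT24} in matrix multiplication time, can be run in nearly linear time with this small loss in the privacy parameter.

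\subsection{Proof Overview}
Let $f=\nu/\mu$, and assume $K\ge k$. Since $f\le K^k$, the moment $\mE_\mu f^{1+\eta}$ is bounded when $\eta$ is of order $1/(k\log K)$. Following Gross \cite{Gro75}, we increase $\eta$ as the chain runs, keeping the moment bounded. This normally requires a log-Sobolev inequality. We prove a substitute that holds for spread functions and lets $\eta$ reach $1/2$ in $O(k\log K)$ steps.

The substitute comes from a convexity statement. Keep each element of $S\sim\mu$ with probability $e^{-\sigma}$, and take the conditional expectation of $f$ given the kept elements. We show that its moment of order $1+\eta$ is convex along certain curves in the $(\eta,\sigma)$-plane. At one end of the curve nothing is deleted, and the slope there is the quantity we need to bound. At the other end almost everything is deleted, and spreadness bounds the moment. Convexity of entropy under deletion is the idea behind \cite{CGM21}; see \cite{Erc26} for matrix and power entropies. The new point is to move the exponent together with the deletion probability.

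Keevash, Lifshitz, Long and Minzer \cite{KLLM19} showed that on product spaces hypercontractivity survives for functions that no small restriction boosts much. Extensions to high-dimensional expanders \cite{BHKL22,GLL22} assume that all links are close to product measures. Our distributions satisfy only a one-sided eigenvalue bound, and our proof does not use Fourier-type decompositions.

Finally, a correlation inequality shows that the down-up walk preserves spreadness. It also lets us run the moment induction in all conditional measures at once. We do so three times to get $L^3$ bounds, and once more from the target state to pass from $L^3$ to $L^\infty$.

\section{Background}
\subsection{Markov Chains and Mixing Time}
Let $Q$ be a kernel that is reversible with respect to $\mu$. If $\nu$ has density $f=\nu/\mu$, then $\nu Q$ has density $Qf$. So $\nu Q^t$ is pointwise $\eps$-close to $\mu$ exactly when $\norm{Q^tf-1}_\infty\le\eps$, and this norm is nonincreasing in $t$. For $f\ge0$ and $r\ge1$, Jensen's inequality gives
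\begin{equation}\label{eq:jensen}
(Qf)^r\le Q(f^r).
\end{equation}
We use two known results on the down-up walk of a log-concave distribution.

\begin{theorem}[\cite{ALOV24}]\label{thm:gap}
On functions of mean zero, all eigenvalues of $P$ lie in $[0,1-1/k]$.
\end{theorem}

\begin{theorem}[{\cite[Thm 1]{ALOVV21}}]\label{thm:tv}
For all $S\in\Omega$ and $0<\eps\le1/2$, we have $\tau_S(P,\eps)=O(k\log(k/\eps))$.
\end{theorem}

\subsection{Conditional Measures}
A \emph{face} is a set $A$ with $\mu[A]>0$. Let $\mu_A$ be $\mu$ conditioned on $A\subseteq S$, and let $\norm{\cdot}_{r,A}$ be the norm of $L^r(\mu_A)$. We extend every $f:\Omega\to\R$ to faces by
$$f(A):=\mE_{\mu_A}f.$$
With this notation, $(Pf)(S)=\frac1k\sum_{i\in S}f(S-i)$.

A function $f\ge0$ on the support of $\mu_B$ is \emph{$K$-spread over $B$} if $f(A)\le K^{|A|-|B|}$ for all faces $A\supseteq B$. In particular $f(B)\le1$. When $B=\emptyset$ we say \emph{$K$-spread}. A distribution is $K$-spread exactly when its density is. If $f$ is $K$-spread, then $f/K^{|B|}$ is $K$-spread over $B$.

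For a face $B$ with $|B|<k$, let $\mu_B^\dn$ be the law of $S-i$, where $S\sim\mu_B$ and $i$ is uniform in $S\setminus B$. Thus
\begin{equation}\label{eq:down}
\mu_B^\dn(T)=\frac{\mu[T]}{(k-|B|)\,\mu[B]}\qquad\text{for }T\supseteq B,\ |T|=k-1.
\end{equation}
By $\mE_{\mu_B^\dn}f^q$ we mean the expectation of $f(T)^q$; the power is taken after extending $f$.

A resampling consists of a \emph{down step}, which drops an element, and an \emph{up step}, which goes from $T$ to $T+j$ with probability $\mu(T+j)/\mu[T]$.

\begin{fact}\label{fact:steps}
Let $B$ be a face with $|B|<k$, and let $q\ge1$.
\begin{enumerate}[1)]
\item If $S$ has density $h$ with respect to $\mu_B$ and $i$ is uniform in $S\setminus B$, then $S-i$ has density $T\mapsto h(T)$ with respect to $\mu_B^\dn$.
\item If $T$ has density $\psi$ with respect to $\mu_B^\dn$, then the result of an up step has a density $h'$ with respect to $\mu_B$, and $\mE_{\mu_B}(h')^q\le\mE_{\mu_B^\dn}\psi^q$.
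\end{enumerate}
\end{fact}
\begin{proof}
Part (1) follows from \eqref{eq:down} and $\sum_{j\notin T}\mu(T+j)h(T+j)=\mu[T]h(T)$. In part (2), \eqref{eq:down} shows that $h'(S)$ is the average of $\psi(S-i)$ over $i\in S\setminus B$. Now apply Jensen's inequality.
\end{proof}

\subsection{Strongly Rayleigh and Log-Concave Measures}
Suppose that $\mu$ is log-concave and $B$ is a face. Then the law of $S\setminus B$ under $\mu_B$ is log-concave, and the Hessian of its generating polynomial at the all-ones vector $\mathbf 1$ has at most one positive eigenvalue; see \cite[Section 2.4]{ALOVV21}. We use this in the following standard form.

\begin{fact}\label{fact:pair}
Let $\mu$ be log-concave and let $B$ be a face with $|B|\le k-2$. Draw $S\sim\mu_B$, and then a uniform ordered pair $(i,j)$ of distinct elements of $S\setminus B$. For every real function $h$,
$$\mE[h(i)h(j)]\le(\mE\,h(i))^2.$$
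\end{fact}
\begin{proof}
The matrix $H$ of probabilities of $(i,j)$ is a positive multiple of the Hessian above, and $\mathbf 1^\intercal H\mathbf 1=1$. The vector $h_0=h-(h^\intercal H\mathbf 1)\mathbf 1$ satisfies $h_0^\intercal H\mathbf 1=0$. Since $H$ has only one positive eigenvalue, $0\ge h_0^\intercal Hh_0=h^\intercal Hh-(h^\intercal H\mathbf 1)^2$.
\end{proof}

The other property we need says that an up step never inserts an element with more than its stationary conditional probability.

\begin{lemma}\label{lem:insert}
Let $\mu$ be a strongly Rayleigh or weighted matroid distribution. Let $A\subseteq T$ be faces with $|T|=k-1$, and let $j\notin T$. Then
$$\frac{\mu(T+j)}{\mu[T]}\le\frac{\mu[A+j]}{\mu[A]}.$$
\end{lemma}
\begin{proof}
Strongly Rayleigh distributions are negatively associated, and they remain strongly Rayleigh after conditioning on $A\subseteq S$ \cite{BBL09}. So the events $j\in S$ and $T\setminus A\subseteq S$ are negatively correlated under $\mu_A$. This is the claim in that case.

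For a weighted matroid, assume that $T+j$ is a base, since otherwise the left side is zero. Let $D$ be the set of elements outside the span of $T$. The left side equals $w_j/\sum_{i\in D}w_i$.

Assign an element $i(S)\in S\cap D$ to each base $S\supseteq A$. If $j\in S$, let $i(S)=j$. Otherwise, the circuit in $S+j$ contains an element of $D$ other than $j$, because $j$ is not in the span of $T$; let $i(S)$ be such an element. In both cases $S'=S-i(S)+j$ is a base containing $A+j$, and $w_j\mu(S)=w_{i(S)}\mu(S')$. The map $S\mapsto(S',i(S))$ is injective. Summing over $S$ gives $w_j\mu[A]\le\mu[A+j]\sum_{i\in D}w_i$.
\end{proof}

For a matroid with weights in $[1,W]$, the lemma gives $\mu[A+j]\ge\mu[A]/(nW)$ whenever $A+j$ is a face. This is the bound $K_\mu\le nW$ quoted earlier.

We record one more consequence. For a face $A$ and $j\in A$, let $\alpha_{A,j}$ be the law of $S-j$ when $S\sim\mu_A$. On its support, $\alpha_{A,j}(T)=\mu(T+j)/\mu[A]\le\mu[T]/\mu[A-j]$. By \eqref{eq:down},
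\begin{equation}\label{eq:release}
\alpha_{A,j}\le k\cdot\mu_{A-j}^\dn.
\end{equation}

\section{Inductive Argument}
This section proves Theorem \ref{thm:main} and Corollary \ref{cor:sweep}. Increasing $K$ if necessary, we assume that $K\ge\max\{k,3\}$; this affects only the constant $C$. Put
$$N=\lceil10k\log K\rceil,\qquad \Lambda(\eta)=3\log\eta+8\eta\log K,\qquad \eta_0=\frac1{2k\log K}<\frac12 .$$
Since $k\log K\le K^2$,
\begin{equation}\label{eq:length}
\Lambda(1/2)-\Lambda(\eta_0)\le3\log(k\log K)+4\log K\le10\log K.
\end{equation}
Hence we can fix $\eta_0<\eta_1<\dots<\eta_N=1/2$ with $\Lambda(\eta_{t+1})-\Lambda(\eta_t)\le1/k$ for all $t$. If $f$ is $K$-spread over $B$, then $f\le K^k$ and $\mE_{\mu_B}f\le1$, so
\begin{equation}\label{eq:base}
\mE_{\mu_B}f^{1+\eta_0}\le K^{k\eta_0}=e^{1/2}<2.
\end{equation}
This is the base case of each induction below. The induction step is the following hypercontractive inequality.

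\begin{lemma}\label{lem:step}
Let $\mu$ be log-concave, let $B$ be a face with $|B|<k$, and let $f$ be $K$-spread over $B$. Suppose that $0<\gamma\le1$, that $0<\eta<\eta'\le1/2$, and that $\Lambda(\eta')-\Lambda(\eta)\le\gamma/k$. Then
$$(1-\gamma)\,\mE_{\mu_B}f^{1+\eta'}+\gamma\,\mE_{\mu_B^\dn}f^{1+\eta'}\le\mE_{\mu_B}f^{1+\eta}+11(\eta'-\eta).$$
\end{lemma}

We prove it in Section \ref{sec:step}. It implies the next two lemmas, in which $\mu$ is a strongly Rayleigh or weighted matroid distribution and $\beta>0$.

\begin{lemma}\label{lem:forward}
Let $r\ge1$ and $f\ge0$, and suppose that $\norm{f}_{r,A}\le\beta K^{|A|}$ for all faces $A$. If $t\ge10rk\log K$, then $\norm{P^tf}_{3r/2,A}\le4\beta K^{|A|}$ for all faces $A$.
\end{lemma}

\begin{lemma}\label{lem:backward}
Let $g\ge0$, and suppose that $\norm{g}_{3,A}\le\beta K^{|A|}$ for all faces $A$. Then $\norm{P^{3N}g}_\infty\le8\beta$.
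\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The density $f=\nu/\mu$ satisfies $\norm{f}_{1,A}\le K^{|A|}$. Apply Lemma \ref{lem:forward} with $r=1,\frac32,\frac94$ for $N$, $2N$ and $3N$ steps respectively. Since $27/8\ge3$, we get $\norm{P^{6N}f}_{3,A}\le64K^{|A|}$ for all faces $A$. By Lemma \ref{lem:backward}, the density $G=P^{9N}f$ takes values in $[0,512]$. As $\mE_\mu G=1$, for every $S\in\Omega$ we have
$$|(P^tG)(S)-1|=\Big|\sum_{S'}\big(P^t(S,S')-\mu(S')\big)G(S')\Big|\le512\,\norm{P^t(S,\cdot)-\mu}_{\TV}.$$
By Theorem \ref{thm:tv}, the right side is at most $\eps$ for some $t=O(k\log(k/\eps))$ and all larger $t$. The total number of steps is $9N+t=O(k\log(kK/\eps))$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:forward}}
Let $f\ge0$ and $q\ge1$. Jensen's inequality gives $(Pf)(S)^q\le\frac1k\sum_{i\in S}f(S-i)^q$. Average this over $S\sim\mu_A$, and use \eqref{eq:release} for the terms with $i\in A$:
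$$\mE_{\mu_A}(Pf)^q\le\frac{k-|A|}k\,\mE_{\mu_A^\dn}f^q+\sum_{j\in A}\mE_{\mu_{A-j}^\dn}f^q.$$
The first term is absent when $|A|=k$. Since $K^q\ge k$, we have $\frac{k-|A|}k+\frac{|A|}{K^q}\le1$. Therefore, for any $c>0$,
\begin{equation}\label{eq:transfer}
\begin{gathered}
\text{if }\ \mE_{\mu_B^\dn}f^q\le cK^{q|B|}\ \text{ for all faces $B$ with $|B|<k$,}\\
\text{then }\ \mE_{\mu_A}(Pf)^q\le cK^{q|A|}\ \text{ for all faces $A$.}
\end{gathered}
\end{equation}
Also $\mE_{\mu_B^\dn}f^q\le\mE_{\mu_B}f^q$, again by Jensen's inequality. So for fixed $q$ and $c$, the family of bounds $\mE_{\mu_A}f^q\le cK^{q|A|}$ is preserved by $P$. Taking $q=c=1$ shows that $P$ preserves $K$-spreadness.

We first treat $r=\beta=1$. Then every $f_t=P^tf$ is $K$-spread. We show by induction that, for $0\le t\le N$,
\begin{equation}\label{eq:induct}
\mE_{\mu_A}\big(f_t/K^{|A|}\big)^{1+\eta_t}\le2+11\eta_t\qquad\text{for all faces }A.
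\end{equation}
The case $t=0$ is \eqref{eq:base}. Assume \eqref{eq:induct} for $t$, and let $B$ be a face with $|B|<k$. The function $f_t/K^{|B|}$ is $K$-spread over $B$. So Lemma \ref{lem:step} with $\gamma=1$ gives
$$\mE_{\mu_B^\dn}\big(f_t/K^{|B|}\big)^{1+\eta_{t+1}}\le2+11\eta_{t+1}.$$
Now \eqref{eq:transfer} with $q=1+\eta_{t+1}$ gives \eqref{eq:induct} for $t+1$.

At $t=N$ we obtain $\mE_{\mu_A}f_N^{3/2}\le8K^{3|A|/2}$ for all $A$, and these bounds persist. Hence $\norm{P^tf}_{3/2,A}\le4K^{|A|}$ for all $t\ge N$.

For general $r$ and $\beta$, the function $g=(f/\beta)^r$ is $K^r$-spread. Apply the case just proved with $K^r$ in place of $K$. By \eqref{eq:jensen}, for $t\ge10rk\log K$,
$$\norm{P^tf/\beta}_{3r/2,A}^r\le\norm{P^tg}_{3/2,A}\le4K^{r|A|}.$$
Taking $r$-th roots proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:backward}}
Place the elements of the initial set in $k$ slots, and let each inserted element take the slot of the dropped one. The down-up walk then updates independent uniformly random slots. The next lemma refines the warm-start estimate \cite[Lem 22]{ALOVV21} for our distributions, by bounding the probabilities of all faces.

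\begin{lemma}\label{lem:slots}
Start from a set in $\Omega$ and update any fixed sequence of slots. Let $U$ be the set of elements in slots that are never updated. Then the density of the final set with respect to $\mu_U$ is $k$-spread over $U$.
\end{lemma}
\begin{proof}
Let $A\supseteq U$ be a face, and let $\ell=|A\setminus U|$. We must show that the final set contains $A$ with probability at most $k^\ell\mu[A]/\mu[U]$. There are at most $k^\ell$ ways to assign the elements of $A\setminus U$ to distinct updated slots. Fix one assignment. List the elements as $a_1,\dots,a_\ell$ so that the last update times of their slots are $t_1<\dots<t_\ell$, and put $A_i=U\cup\{a_1,\dots,a_i\}$.

The assignment describes the final state only if $a_i$ is inserted at time $t_i$ for every $i$. Condition on any history before time $t_i$ in which this happened for $a_1,\dots,a_{i-1}$. The up step at time $t_i$ then starts from a set $T\supseteq A_{i-1}$. If $a_i\in T$, it cannot insert $a_i$. Otherwise, by Lemma \ref{lem:insert}, it inserts $a_i$ with probability at most $\mu[A_i]/\mu[A_{i-1}]$. The product of these ratios is $\mu[A]/\mu[U]$.
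\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sweep}]
By Lemma \ref{lem:slots} with $U=\emptyset$, the distribution after the first line of the algorithm is $k$-spread. Apply Theorem \ref{thm:main} with $K=k$. Mixtures of $k$-spread distributions are $k$-spread, so the same proof works if we update random slots until all have been chosen.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:backward}]
Run the walk $S_0,S_1,\dots,S_{3N}$ from an arbitrary $S_0\in\Omega$. We need to bound $(P^{3N}g)(S_0)=\mE\,g(S_{3N})$. Let $U_t\subseteq S_0$ be the set of elements whose slots are not chosen in the first $t$ steps.

Condition on the whole sequence $(U_t)_{t\le3N}$. The slot choices remain independent, and there are two kinds of steps. In an \emph{internal} step, $U_{t+1}=U_t$ and the dropped element is uniform in $S_t\setminus U_t$. In a \emph{release} step, $U_{t+1}=U_t-j$ and the dropped element is $j$. Let $h_t$ be the conditional density of $S_t$ with respect to $\mu_{U_t}$, and put
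$$Z_t(\eta)=\mE_{\mu_{U_t}}h_t^{1+\eta}\qquad(0<\eta\le1/2).$$
Averaging Lemma \ref{lem:slots} over the slot choices shows that $h_t$ is $K$-spread over $U_t$.

In an internal step, Fact \ref{fact:steps} gives $Z_{t+1}(\eta)\le\mE_{\mu_{U_t}^\dn}h_t^{1+\eta}$. By Jensen's inequality and by Lemma \ref{lem:step} with $\gamma=1$, respectively,
\begin{equation}\label{eq:internal}
Z_{t+1}(\eta)\le Z_t(\eta),\qquad Z_{t+1}(\eta_{s+1})\le Z_t(\eta_s)+11(\eta_{s+1}-\eta_s)\quad(0\le s<N).
\end{equation}

In a release step, write $\alpha=\alpha_{U_t,j}$ and $\pi=\mu^\dn_{U_{t+1}}$. The set $S_t-j$ equals $T$ with probability $h_t(T+j)\alpha(T)$. By part (2) of Fact \ref{fact:steps} and by \eqref{eq:release},
\begin{equation}\label{eq:external}
Z_{t+1}(\eta)\le\sum_{T:\,\alpha(T)>0}\alpha(T)\,h_t(T+j)^{1+\eta}\Big(\frac{\alpha(T)}{\pi(T)}\Big)^{\eta}\le k^{1/2}Z_t(\eta).
\end{equation}

Let $r=|U_N|$. At most $r\le k\le N$ of the last $2N$ steps are release steps, so at least $N$ of them are internal. Start from $Z_N(\eta_0)\le2$, which holds by \eqref{eq:base}. Use the first $N$ of these internal steps to raise the exponent from $\eta_0$ to $\eta_N=1/2$, and keep the exponent fixed in all other steps. By \eqref{eq:internal} and \eqref{eq:external},
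$$Z_{3N}(1/2)\le k^{r/2}(2+11/2)\le8k^{r/2}.$$
Let $U=U_{3N}$, so that $|U|\le r$. By H\"older's inequality, the conditional expectation of $g(S_{3N})$ is at most
$$\norm{h_{3N}}_{3/2,U}\,\norm{g}_{3,U}\le4k^{r/3}\cdot\beta K^{r}\le4\beta K^{2r}.$$

It remains to average over $(U_t)$. A fixed $A\subseteq S_0$ is contained in $U_N$ with probability $(1-|A|/k)^N\le K^{-10|A|}$. Hence
$$\mE\,K^{2|U_N|}\le\sum_{A\subseteq S_0}K^{2|A|}\,\mP[A\subseteq U_N]\le(1+K^{-8})^k\le2,$$
and so $(P^{3N}g)(S_0)\le8\beta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}\label{sec:step}
Replace $\mu$ by the law of $S\setminus B$ under $\mu_B$. So in this subsection $\mu$ is a log-concave distribution on $m$-element sets, where $1\le m\le k$, and $B=\emptyset$. We write $\mu^\dn$ for $\mu_\emptyset^\dn$. We may assume that $f>0$, because $(1-\delta)f+\delta$ is also $K$-spread and we can let $\delta\to0$.

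For $\sigma\ge0$, draw $S\sim\mu$ and let $R_\sigma$ keep each element of $S$ independently with probability $e^{-\sigma}$. For a function $\phi$ on faces, define
\begin{equation}\label{eq:bracket}
\langle\phi\rangle_\sigma:=\mE[f(S)\phi(R_\sigma)]=\sum_Ap_{|A|}\,\mu[A]f(A)\phi(A),\qquad p_\ell=e^{-\sigma\ell}(1-e^{-\sigma})^{m-\ell}.
\end{equation}
Below, $f^u$ denotes the function $A\mapsto f(A)^u$ on faces. The heart of the proof is the following lemma, which does not assume spreadness.

\begin{lemma}\label{lem:convex}
Let $f>0$. Let $\sigma(u)\ge0$ be a smooth function on an interval contained in $(0,1)$, and suppose that
$$-\sigma''(u)\ge\frac1{u^2(1-u^2)}.$$
Then $F(u)=\langle f^u\rangle_{\sigma(u)}$ is convex on that interval.
\end{lemma}

We first show how it gives the hypercontractive inequality.

\begin{proof}[Proof of Lemma \ref{lem:step}]
Take $\sigma(u)=\Lambda(u)-\Lambda(\eta')$ on $[\eta',3/4]$. Then $-\sigma''=3/u^2$ and $3(1-u^2)\ge21/16$, so Lemma \ref{lem:convex} applies.

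The interval has length at least $1/4$. Hence at its right end $\sigma=\sigma(3/4)\ge2\log K$. The size of $R_\sigma$ is binomial and independent of $S$, so spreadness gives
$$F(3/4)\le\mE\big[f(S)K^{|R_\sigma|}\big]\le(1+Ke^{-\sigma})^m\le(1+1/K)^m\le e.$$
Since $F$ is convex and nonnegative, $F'(\eta')\le4e<11$.

At the left end $\sigma=0$. Put $V=\mE_\mu f^{1+\eta'}$ and $V^\dn=\mE_{\mu^\dn}f^{1+\eta'}$, and note that $V\ge V^\dn$. At $\sigma=0$ the derivatives of $p_m$ and $p_{m-1}$ are $-1$ and $1$, and those of the other $p_\ell$ vanish. Also $\mu[T]=m\,\mu^\dn(T)$ when $|T|=m-1$. More precisely, $p_m=e^{-m\sigma}$ contributes $-1$ for each of the $m$ elements, so its full derivative is $-m$. Differentiating \eqref{eq:bracket} therefore gives
$$F'(\eta')=\mE_\mu[f^{1+\eta'}\log f]-m\Lambda'(\eta')(V-V^\dn).$$

Let $\delta=\eta'-\eta$. Since $\Lambda$ is concave, $\delta m\Lambda'(\eta')\le k(\Lambda(\eta')-\Lambda(\eta))\le\gamma$. Since $u\mapsto\mE_\mu f^{1+u}$ is convex,
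$$\mE_\mu f^{1+\eta}\ge V-\delta\,\mE_\mu[f^{1+\eta'}\log f]\ge V-\gamma(V-V^\dn)-11\delta.$$
This is the inequality claimed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
The set $R_\sigma$ is the state at time $\sigma$ of the process that deletes each element at rate one. Its generator is
$$(\cG\phi)(A)=\sum_{i\in A}\big(\phi(A-i)-\phi(A)\big),$$
and so $\frac{d}{d\sigma}\langle\phi\rangle_\sigma=\langle\cG\phi\rangle_\sigma$. Fix $u$, and write $\phi=f^u$, $a=\log f$ and $s=\sigma'(u)$. We omit the subscript $\sigma(u)$. Differentiating twice,
\begin{equation}\label{eq:second}
F''(u)=\big\langle a^2\phi+2s\,\cG(a\phi)+s^2\cG^2\phi+\sigma''\cG\phi\big\rangle.
\end{equation}

For a face $A$ and distinct $i,j\in A$, put
$$\phi_i=\phi(A-i),\quad\phi_{ij}=\phi(A-i-j),\quad y_i=\frac{f(A)}{f(A-i)},\quad\theta_i=1-y_i^{-u},\quad\Theta=\sum_{i\in A}\theta_i.$$
Then $\phi_i=\phi(1-\theta_i)$ and $a(A-i)=a-\log y_i$. With sums over $i\ne j$ running over ordered pairs, we have
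\begin{align}
\cG\phi&=-\sum_i\phi_i(y_i^u-1),\label{eq:G1}\\
\cG(a\phi)&=-a\phi\Theta-\sum_i\phi_i\log y_i,\label{eq:G2}\\
\cG^2\phi&=\sum_{i\ne j}(\phi_{ij}-\phi_i-\phi_j+\phi)+\sum_i(\phi-\phi_i).\label{eq:G3}
\end{align}

\medskip\noindent\emph{Terms with two deletions.} We claim that
\begin{equation}\label{eq:pairs}
\Big\langle\sum_{i\ne j}\frac{\phi_i\phi_j}{\phi}\Big\rangle\le\Big\langle\sum_{i\ne j}\phi_{ij}\Big\rangle.
\end{equation}
Expand both sides by \eqref{eq:bracket}, and group the terms by $D=A-i-j$. For fixed $D$, the weights $p_{|D|+2}\,\mu[D+i+j]$ are a nonnegative multiple of the law of the pair $(i,j)$ in Fact \ref{fact:pair} for the face $D$. Under that law, $\mE f(D+i+j)=\mE f(D+i)=f(D)$. Up to this common multiple, the right side contributes $f(D)^{1+u}$, and the left side contributes
\begin{align*}
\mE\Big[f(D+i+j)^{1-u}\big(f(D+i)f(D+j)\big)^u\Big]
&\le f(D)^{1-u}\,\big(\mE[f(D+i)f(D+j)]\big)^u\\
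&\le f(D)^{1+u}.
\end{align*}
The first inequality is H\"older's, and the second is Fact \ref{fact:pair}. This proves \eqref{eq:pairs}.

Now $\phi_i\phi_j/\phi-\phi_i-\phi_j+\phi=\phi\theta_i\theta_j$. So \eqref{eq:G3} and \eqref{eq:pairs} give
$$\langle\cG^2\phi\rangle\ge\Big\langle\phi\sum_{i\ne j}\theta_i\theta_j+\phi\sum_i\theta_i\Big\rangle=\Big\langle\phi\Theta^2+\sum_i\phi_i\theta_i\Big\rangle.$$
Substituting this, \eqref{eq:G1} and \eqref{eq:G2} into \eqref{eq:second}, we obtain
\begin{equation}\label{eq:square}
F''(u)\ge\big\langle\phi\,(a-s\Theta)^2\big\rangle+\Big\langle\sum_i\phi_i\Big(s^2(1-y_i^{-u})-2s\log y_i-\sigma''\,(y_i^u-1)\Big)\Big\rangle.
\end{equation}

\medskip\noindent\emph{Terms with one deletion.} The first term in \eqref{eq:square} is nonnegative. Expand the second by \eqref{eq:bracket}, and group by $D=A-i$. Choose $i\notin D$ with probability proportional to $\mu[D+i]$, and let $Y=f(D+i)/f(D)$. Then $Y>0$ and $\mE Y=1$. The contribution of $D$ is a nonnegative multiple of
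\begin{equation}\label{eq:quadratic}
s^2\,(1-\mE Y^{1-u})-2s\,\mE[Y\log Y]-\sigma''\,(\mE Y^{1+u}-1).
\end{equation}
For real $v$, let $J(v)=\mE\int_1^Y(Y-z)z^{v-1}\,dz$. By Taylor's formula at $1$, and since $\mE Y=1$,
$$\mE Y^{1+v}-1=v(1+v)J(v),\qquad\mE[Y\log Y]=J(0).$$
So \eqref{eq:quadratic} equals
$$u(1-u)J(-u)\,s^2-2J(0)\,s+(-\sigma'')\,u(1+u)J(u).$$
The number $J(v)$ is the integral of $z^v$ against a nonnegative measure that does not depend on $v$. Hence $J\ge0$, and $J(0)^2\le J(u)J(-u)$ by the Cauchy--Schwarz inequality. The product of the two outer coefficients of the quadratic in $s$ is therefore
$$(-\sigma'')\,u^2(1-u^2)\,J(u)J(-u)\ge J(0)^2.$$
Both outer coefficients are nonnegative, so the quadratic is nonnegative for every $s$. Thus $F''(u)\ge0$.
\end{proof}

\section{The Metropolis Chain and Lower Bounds}
\subsection{Proof of Theorem \ref{thm:metropolis}}
Let $\gamma=\frac1{2(n-k)}$. If $S,S'\in\Omega$ differ by one exchange, then $\mu[S\cap S']\ge\max\{\mu(S),\mu(S')\}$, and so
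$$\gamma P(S,S')=\frac\gamma k\cdot\frac{\mu(S')}{\mu[S\cap S']}\le\frac\gamma k\min\Big\{1,\frac{\mu(S')}{\mu(S)}\Big\}=M(S,S').$$
Also $M(S,S)\ge1/2\ge\gamma$. Hence $M=\gamma P+(1-\gamma)Q$ for a kernel $Q$ that is reversible with respect to $\mu$. By Jensen's inequality, for $f\ge0$ and $q\ge1$,
\begin{equation}\label{eq:mix}
\mE_\mu(Mf)^q\le(1-\gamma)\,\mE_\mu f^q+\gamma\,\mE_{\mu_\emptyset^\dn}f^q.
\end{equation}

Let $K=\max\{K_\mu,k,3\}$. Every probability density $f$ is $K$-spread, because $f(A)\le1/\mu[A]$. Let $N'=\lceil10k\log K/\gamma\rceil$. By \eqref{eq:length}, we can go from $\eta_0$ to $1/2$ in $N'$ increments, each of which raises $\Lambda$ by at most $\gamma/k$. Start from \eqref{eq:base}, and apply \eqref{eq:mix} and Lemma \ref{lem:step} at each increment. This gives $\mE_\mu(M^{N'}f)^{3/2}\le8$. By scaling, the kernel $X=M^{N'}$ satisfies $\norm{Xf}_{3/2}\le4\norm{f}_1$ for all $f\ge0$, with norms taken under $\mu$.

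The rest is a standard duality argument, as in \cite{DSC96}. By \eqref{eq:jensen},
$$\norm{Xf}_{9/4}^{3/2}\le\norm{X(f^{3/2})}_{3/2}\le4\norm{f}_{3/2}^{3/2}.$$
So $X^2$ has norm at most $16$ from $L^1$ to $L^2$. It is self-adjoint, so it also has norm at most $16$ from $L^2$ to $L^\infty$. By Theorem \ref{thm:gap}, $M$ contracts the $L^2$ norm of a mean-zero function by a factor $1-\gamma/k$. Therefore, for every density $f$,
$$\norm{M^{4N'+t}f-1}_\infty\le16\,\norm{M^t(X^2f-1)}_2\le256\,e^{-\gamma t/k}.$$
Taking $t=\lceil(k/\gamma)\log(256/\eps)\rceil$ proves the theorem.\qed

\subsection{Dependence on the Start State}\label{sec:tight}
\begin{proof}[Proof of Corollary \ref{cor:start}]
The bound for $P$ is Theorem \ref{thm:main} applied to the point mass at $S$. Let $f$ be its density, so that $\norm{f-1}_\infty\le K_S^k$. Let $t=\lceil Ck\log(2kK_S/\eps)\rceil$, where we may assume $C\ge1$. By Hoeffding's inequality, $8t$ lazy steps contain fewer than $t$ steps of $P$ with probability at most $e^{-t}$. So the pointwise error after $8t$ lazy steps is at most $\eps/2+K_S^ke^{-t}\le\eps$.

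For the lower bound, fix a nonempty $A\subseteq S$. In $t$ lazy steps, no element of $A$ is dropped with probability $(1-\frac{|A|}{2k})^t\ge2^{-t|A|/k}$. If the law at time $t$ is pointwise $\eps$-close to $\mu$, this probability is at most $2\mu[A]$. Hence $t\ge k(\log_2\mu[A]^{-1/|A|}-1)$. Now maximize over $A$.
\end{proof}

Finally, we show that both theorems are tight. Let $k,K\ge2$ and $n=2k$, and consider the strongly Rayleigh distribution with
$$g_\mu(z)=\prod_{i=1}^k\Big(\frac1Kz_{2i-1}+\Big(1-\frac1K\Big)z_{2i}\Big).$$
Let $S$ be the set of odd elements, so that $K_S=K_\mu=K$. The $k$ functions
$$\chi_i(S')=\frac{K\cdot\mathbf 1_{\{2i-1\in S'\}}-1}{\sqrt{K-1}}$$
are orthonormal, have mean zero, and satisfy $\chi_i(S)^2=K-1$. They are eigenfunctions of $P$ with eigenvalue $\lambda=1-1/k$, and of $M$ with eigenvalue $\lambda=1-\frac{K}{2k^2(K-1)}\ge1-1/k^2$. Both kernels have nonnegative spectrum. So for $Q\in\{P,M\}$ the spectral decomposition gives
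$$\frac{Q^t(S,S)}{\mu(S)}-1\ge k(K-1)\lambda^t.$$
It follows that
$$\tau_S^\infty(P,\eps)\ge(k-1)\log\frac{k(K-1)}\eps,\qquad\tau_S^\infty(M,\eps)\ge(k^2-1)\log\frac{k(K-1)}\eps.$$
These match Theorems \ref{thm:main} and \ref{thm:metropolis} up to constant factors.

\begin{thebibliography}{ALOVV21}

\bibitem[ALOV24]{ALOV24}
Nima Anari, Kuikui Liu, Shayan {Oveis Gharan}, and Cynthia Vinzant.
\newblock Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid.
\newblock {\em Annals of Mathematics}, 199:259--299, 2024.

\bibitem[ALOVV21]{ALOVV21}
Nima Anari, Kuikui Liu, Shayan {Oveis Gharan}, Cynthia Vinzant, and Thuy-Duong Vuong.
\newblock Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests.
\newblock In {\em STOC}, pages 408--420, 2021. Numbering follows arXiv:2004.07220.

\bibitem[ALV22]{ALV22}
Nima Anari, Yang~P. Liu, and Thuy-Duong Vuong.
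\newblock Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence.
\newblock In {\em FOCS}, 2022.

\bibitem[AOR16]{AOR16}
Nima Anari, Shayan {Oveis Gharan}, and Alireza Rezaei.
\newblock Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes.
\newblock In {\em COLT}, 2016. arXiv:1602.05242.

\bibitem[AOV18]{AOV18}
Nima Anari, Shayan {Oveis Gharan}, and Cynthia Vinzant.
\newblock Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids.
\newblock In {\em FOCS}, 2018.

\bibitem[BBL09]{BBL09}
Julius Borcea, Petter Br\"and\'en, and Thomas~M. Liggett.
\newblock Negative dependence and the geometry of polynomials.
\newblock {\em Journal of the American Mathematical Society}, 22:521--567, 2009.

\bibitem[BH20]{BH20}
Petter Br\"and\'en and June Huh.
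\newblock Lorentzian polynomials.
\newblock {\em Annals of Mathematics}, 192:821--891, 2020.

\bibitem[BHKL22]{BHKL22}
Mitali Bafna, Max Hopkins, Tali Kaufman, and Shachar Lovett.
\newblock Hypercontractivity on high dimensional expanders.
\newblock In {\em STOC}, 2022. arXiv:2111.09444.

\bibitem[CGM21]{CGM21}
Mary Cryan, Heng Guo, and Giorgos Mousa.
\newblock Modified log-Sobolev inequalities for strongly log-concave distributions.
\newblock {\em Annals of Probability}, 49:506--525, 2021.

\bibitem[DSC96]{DSC96}
Persi Diaconis and Laurent Saloff-Coste.
\newblock Logarithmic Sobolev inequalities for finite Markov chains.
\newblock {\em Annals of Applied Probability}, 6:695--750, 1996.

\bibitem[Erc26]{Erc26}
Eren Ercan.
\newblock Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids.
\newblock arXiv:2611.00626, 2026.

\bibitem[GLL22]{GLL22}
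Tom Gur, Noam Lifshitz, and Siqi Liu.
\newblock Hypercontractivity on high dimensional expanders.
\newblock In {\em STOC}, 2022. arXiv:2111.09375.

\bibitem[Gro75]{Gro75}
Leonard Gross.
\newblock Logarithmic Sobolev inequalities.
\newblock {\em American Journal of Mathematics}, 97:1061--1083, 1975.

\bibitem[HS23]{HS23}
Jonathan Hermon and Justin Salez.
\newblock Modified log-Sobolev inequalities for strong-Rayleigh measures.
\newblock {\em Annals of Applied Probability}, 33, 2023. arXiv:1902.02775.

\bibitem[HT24]{HT24}
Richard Hlad\'ik and Jakub T\v{e}tek.
\newblock Near-universally-optimal differentially private minimum spanning trees.
\newblock arXiv:2404.15035, 2024.

\bibitem[JS02]{JS02}
Mark Jerrum and Jung-Bae Son.
\newblock Spectral gap and log-Sobolev constant for balanced matroids.
\newblock In {\em FOCS}, pages 721--729, 2002.

\bibitem[KLLM19]{KLLM19}
Peter Keevash, Noam Lifshitz, Eoin Long, and Dor Minzer.
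\newblock Hypercontractivity for global functions and sharp thresholds.
\newblock arXiv:1906.05568, 2019.

\bibitem[RTF18]{RTF18}
Lu\'is M.~S. Russo, Andreia~Sofia Teixeira, and Alexandre~P. Francisco.
\newblock Linking and cutting spanning trees.
\newblock {\em Algorithms}, 11(4), 2018.

\bibitem[Sch18]{Sch18}
Aaron Schild.
\newblock An almost-linear time algorithm for uniform random spanning tree generation.
\newblock In {\em STOC}, 2018.

\bibitem[STY23]{STY23}
Justin Salez, Konstantin Tikhomirov, and Pierre Youssef.
\newblock Upgrading MLSI to LSI for reversible Markov chains.
\newblock {\em Journal of Functional Analysis}, 285, 2023.

\end{thebibliography}

\end{document}
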